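# On the Sample Complexity of Testable Graph Properties

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sample-based tester of an $N$-vertex graph sees only the adjacency bits of uniformly and independently chosen vertex pairs. Goldreich and Ron showed that a tester that inspects the subgraph induced by $\nu$ random vertices can be emulated with $O(N^{2-2/(\nu-1)})$ such samples.

We show that the exponent of $N$ need not depend on the tester, and that linear sample complexity captures the classical notion of testability. Specifically:

- Every graph property that is testable with $q$ queries is testable with $O(q^3N)$ samples. Here $q$ may depend on $N$.
- A graph property is testable with a constant number of queries *if and only if* it is tolerantly testable with $O(N)$ samples.
- For every hereditary property and all but countably many proximity parameters, we determine the order of growth of the sample complexity. Unless the problem is trivial, it is $\Theta(N^{1-1/k})$ for some $k\in\{1,2,\ldots,\infty\}$.

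We also emulate constant-query testers in nearly linear time. For fixed $k$ and a fixed proximity parameter, this tests $k$-Colorability with $O(N)$ samples in time $O(N\log N)$.

**Keywords:** Property Testing, Dense Graphs, Sample Complexity, Tolerant Testing

## 1 Introduction

In the dense graph model [14], a tester queries the adjacency matrix of an $N$-vertex graph. It must distinguish graphs that have a given property from graphs that are $\epsilon$-far from having it. The property is called *testable* if, for every $\epsilon>0$, the number of queries can be bounded independently of $N$. The testable properties include all graph partition properties [14] and all hereditary properties [2]. They have been characterized through regular partitions [1] and through graph limits [5, 23].

These testers use highly correlated queries: they pick a few vertices and read all the pairs among them. A *sample-based* tester has no control over the pairs that it sees. Goldreich and Ron [15] studied the cost of this restriction. Their general transformation waits until the sample contains all the pairs among some $\nu$ vertices, which takes about $N^{2-2/(\nu-1)}$ samples. Since $\nu$ usually grows with $1/\epsilon$, the exponent approaches the trivial value $2$. For partition properties they obtained $O(N/\epsilon^2)$ samples, by a union bound over partitions. They also proved that Bipartiteness requires $\Omega(N)$ samples.

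We show that the linear bound holds for every testable property. Once testers are required to be tolerant, it holds for no other property.

### 1.1 Emulating queries by linearly many samples

**Theorem 1.1** (from queries to samples): *If a graph property has a tester of query complexity $q=q(N,\epsilon)$, then it has a sample-based tester of sample complexity $O(q^3N)$.*

The hidden constant is universal, and the original tester may be adaptive and have two-sided error. For constant $q$, the sampled pairs form a graph of bounded average degree, which typically contains no four-vertex clique. So the new tester does not find the view of the old one inside its sample.

The proof gives more (Theorem 3.1). Any decision that can be made from the subgraph induced by $\nu$ random vertices can be made from $O(\nu^3N)$ samples, even if it depends on the names of the vertices. For $r$-uniform hypergraphs the bound is $O(\nu^{r+1}N^{r-1})$. In this generality, the exponent $3$ cannot be improved by much.

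**Theorem 1.2** (a super-quadratic overhead is necessary): *For every large $\nu$ and infinitely many $N$, there is a set of labeled $N$-vertex graphs that can be $\frac1{50}$-tested by inspecting the subgraph induced by $O(\nu)$ random vertices, whereas $\frac1{50}$-testing it requires $\Omega(\nu^{5/2}N)$ samples.*

The tester of Theorem 1.1 has two-sided error, and this is unavoidable. A one-sided error tester for $K_\nu$-freeness must see a copy of $K_\nu$ before it rejects. By a first moment calculation, this requires $\Omega(N^{2-2/(\nu-1)})$ samples, which is the exponent obtained in [15].

### 1.2 A characterization of testability

An *$(\epsilon_1,\epsilon_2)$-tolerant* tester accepts graphs that are $\epsilon_1$-close to the property and rejects graphs that are $\epsilon_2$-far from it. Fischer and Newman [12] showed that every testable property has tolerant testers of constant query complexity. For tolerant testers, the emulation has a converse.

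**Theorem 1.3** (constant query complexity equals linear sample complexity): *The following are equivalent for every graph property $\Pi$.*

1. *$\Pi$ is testable.*
2. *For all $0\le\epsilon_1<\epsilon_2$, it has an $(\epsilon_1,\epsilon_2)$-tolerant tester that uses $O(N)$ samples.*
3. *For every $\epsilon_2>0$ there exists $\epsilon_1\in(0,\epsilon_2)$ for which it has such a tester.*

*The hidden constants may depend on $\Pi$, $\epsilon_1$ and $\epsilon_2$.*

The threshold is sharp on both sides. Bipartiteness shows that $O(N)$ cannot be replaced by $o(N)$. Proposition 4.2 shows that it cannot be replaced by $g(N)\cdot N$ for any $g$ that tends to infinity.

The difficulty in the converse is that $N$ samples reveal much that a constant number of queries cannot. For example, they give the moments of the degree distribution up to $O(N^{-1/2})$. We show that a small modification of the graph, followed by a random relabeling, hides everything except a regular partition.

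### 1.3 Below the linear threshold

Some testable properties need fewer than $N$ samples. For hereditary properties (those closed under taking induced subgraphs), only a discrete set of exponents is possible.

**Theorem 1.4** (hereditary properties): *Let $\Pi$ be a hereditary property that contains arbitrarily large graphs. For all but countably many $\epsilon>0$, the sample complexity of $\epsilon$-testing $\Pi$ is either zero for all large $N$, or $\Theta(N^{1-1/k})$ for some $k\in\{1,2,\ldots,\infty\}$.*

Here $k$ is the least number such that the densities of trees with at most $k$ edges separate $\Pi$ from the graphs that are $\epsilon$-far from it (Theorem 5.1). For example, for all small $\epsilon$, the complexity is $\Theta(N)$ for perfect graphs, for cographs, and for $H$-freeness with any non-bipartite $H$.

### 1.4 Related work

For arbitrary properties of $n$-bit strings, Fischer, Lachish and Vasudev [11] and Dall'Agnol, Gur and Lachish [8] converted constant-query testers into sample-based ones. The bound of [8] is $n^{1-1/O(q^2\log^2q)}$, and in our setting $n=\binom N2$. Blais and Yoshida [4] showed that the graph properties that are testable with a constant number of samples are essentially those determined by the edge density. This corresponds to $k=1$ in Theorem 1.4.

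Fei [9] studied samples drawn from an unknown distribution on pairs. In that model triangle-freeness requires $N^{4/3-o(1)}$ samples, so uniformity is essential to Theorem 1.1. Carenini and Seth [6] recently made the Fischer–Newman transformation polynomial. Together with Theorem 3.1, their result implies that $\mathrm{poly}(1/\epsilon)$-query testers yield distance estimators that use $\mathrm{poly}(1/\epsilon)\cdot N$ samples.

It is known that $O(N)$ random entries of a bounded matrix determine it approximately in spectral or cut norm [10, 18, 19, 20]. With the counting lemma, this gives a version of Theorem 1.1 whose dependence on $q$ is exponential, although we have not seen this consequence stated. We take that route only in Section 6.

The polynomial bound has a different proof, which adapts the *pinning* argument of Montanari [24] and of Raghavendra and Tan [27]. That argument decorrelates independently chosen coordinates. We need to decorrelate all the pairs of a random clique while pinning only independent pairs.

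The proof of Theorem 1.3 uses a second moment calculation that is dominated by short cycles, as in the study of sparse block models [3, 25]. Those models have a bounded number of hidden vertex types, whereas we must handle an arbitrary graph under a hidden permutation. Equality of all tree densities, which appears in Section 5, is fractional isomorphism of graphons [17].

### 1.5 Running time

The tester of Theorem 1.1 comes from the minimax theorem and need not be efficient. Goldreich and Ron gave a one-sided error tester for $k$-Colorability that runs in time $O_{k,\epsilon}(N^{2-1/k})$. They asked whether time $\mathrm{poly}(1/\epsilon)\cdot N$ is possible, and whether partition properties have efficient testers that use $O_\epsilon(N)$ samples.

**Theorem 1.5** (nearly linear time):

1. *If a graph property has a tester that makes $q$ queries and runs in time $\tau$, then it has a tester that uses $O_q(N)$ samples and runs in time $O_q(N\log N)+O(\tau)$.*
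2. *$k$-Colorability has a tester that uses $O(N/\epsilon^2)+\exp(\mathrm{poly}(k/\epsilon))$ samples and runs in time $\mathrm{poly}(1/\epsilon)\cdot N\log N+\exp(\mathrm{poly}(k/\epsilon))$.*

Both testers have two-sided error. Item 1, applied to the testers of [14], answers the second question. Item 2 answers the first up to a logarithmic factor and an additive term that is independent of $N$. For $k\ge3$, some super-polynomial dependence on $1/\epsilon$ is necessary unless $\mathrm{NP}\subseteq\mathrm{BPP}$, as is seen by taking $\epsilon<1/N^2$.

### 1.6 Organization

Section 2 fixes notation and states the known facts that we use. Section 3 proves Theorems 1.1 and 1.2, and Section 4 proves Theorem 1.3. Theorems 1.4 and 1.5 are proved in Sections 5 and 6.

## 2 Preliminaries

### 2.1 Testers and samples

Let $n=\binom N2$. We view a graph as a function $G:\binom{[N]}2\to\{0,1\}$, and also as a symmetric matrix with zero diagonal. The distance between two graphs is the fraction of pairs on which they differ. A graph is *$\epsilon$-far* from $\Pi$ if its distance from every $N$-vertex member of $\Pi$ exceeds $\epsilon$, and it is *$\epsilon$-close* otherwise. A *graph property* is a set of graphs that is closed under isomorphism.

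An algorithm *distinguishes* a set $\mathcal Y$ from a set $\mathcal N$ if it accepts each member of $\mathcal Y$, and rejects each member of $\mathcal N$, with probability at least $2/3$. Except in Section 6, algorithms are computationally unbounded and may depend arbitrarily on $N$ and $\epsilon$.

**Definition 2.1** ($\nu$-vertex algorithms): *A $\nu$-vertex algorithm receives a uniformly random sequence $X=(x_1,\ldots,x_\nu)$ of distinct vertices, together with all the values $G(x_i,x_j)$. It has no other access to $G$.*

Suppose that $\mathcal Y$ and $\mathcal N$ are closed under isomorphism and can be distinguished with $q$ queries. Then a $\min(2q,N)$-vertex algorithm distinguishes them [16]: run the original algorithm on a random relabeling of the input, mapping the $i$-th vertex that it touches to $x_i$.

A *sample* is a pair $(u,G(u))$, where $u$ is uniform in $\binom{[N]}2$. Different samples are independent. A *$p$-sample* reveals each pair, with its value, independently with probability $p$. The two notions are interchangeable (cf. [15, Apdx. A.2]). One can generate $s$ samples from a $p$-sample with $p\ge2s/n$, failing with probability $e^{-\Omega(s)}$. For $p\le1/2$, one can generate a $p$-sample from $O(pn)$ samples, failing with probability $e^{-\Omega(pn)}$.

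### 2.2 Cut distance and graph limits

We write $\|M\|$ for the operator norm of a matrix. For an $N\times N$ matrix, let $M(A,B)=\sum_{x\in A,y\in B}M(x,y)$ and $\|M\|_\square=\max_{A,B}|M(A,B)|/N^2$. Thus $\|M\|_\square\le\|M\|/N$. For a symmetric matrix $F$ with entries in $[0,1]$, the random graph $\mathbb G(F)$ contains each pair $\{x,y\}$ independently with probability $F(x,y)$.

A *step matrix* with parts $V_1,\ldots,V_K$ is a symmetric matrix $W$, with entries in $[0,1]$, that is constant on each $V_i\times V_j$. It is a *$\beta$-regular approximation* of $G$ if
$$\sum_{i,j}\ \max_{A\subseteq V_i,\,B\subseteq V_j}|(G-W)(A,B)|\le\beta N^2 .$$

**Fact 2.2** (the regularity lemma [29]): *For every $\beta>0$ there is $K$ such that every graph has a $\beta$-regular approximation with at most $K$ parts.*

A *graphon* is a symmetric measurable function $U:[0,1]^2\to[0,1]$. We use the standard notation of [22]: $\delta_\square$ is the cut distance, $t(T,U)$ is the homomorphism density of a graph $T$, and $\mathbb G(N,U)$ is the $U$-random graph.

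**Fact 2.3** (graph limits [5, 22]):

1. *The space of graphons is compact under $\delta_\square$, and each $t(T,\cdot)$ is continuous. The graph $\mathbb G(N,U)$ converges to $U$ in probability.*
2. *For graphs $G,G'$ on $[N]$, some isomorphic copy $G''$ of $G$ satisfies $\|G''-G'\|_\square\le32\,\delta_\square(G,G')^{1/67}$.*
3. *With probability at least $0.9$, the subgraph induced by $\nu$ random vertices of $G$ is within cut distance $O(1/\sqrt{\log\nu})$ of $G$.*

**Fact 2.4** (distance to a hereditary property [2, 5, 23]): *Let $\Pi$ be a hereditary property that contains arbitrarily large graphs. There is a continuous function $\Delta$ on graphons such that, whenever graphs of growing order converge to $U$, their distances from $\Pi$ converge to $\Delta(U)$.*

## 3 From queries to samples

### 3.1 The main result

Samples and $\nu$-vertex algorithms are defined in the same way for functions on the $r$-subsets of $[N]$. Theorem 1.1 follows from the case $r=2$ of the next theorem.

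**Theorem 3.1** (emulating $\nu$-vertex algorithms): *Fix $r\ge2$, and let $\mathcal Y$ and $\mathcal N$ be sets of functions $G:\binom{[N]}r\to\Sigma$, where $2\le|\Sigma|<\infty$. If a $\nu$-vertex algorithm distinguishes $\mathcal Y$ from $\mathcal N$, then so does an algorithm that uses $O_r(\nu^{r+1}N^{r-1}\log|\Sigma|)$ samples.*

**Proof:** If $\nu>N/2r$, then the allowed number of samples reveals all of $G$ with high probability. So assume that $\nu\le N/2r$. Let $T$ be the given algorithm, and set $s=\lceil480\,\nu^{r+1}N^{r-1}\ln|\Sigma|\rceil$.

We first treat the case in which $G$ is drawn from a known distribution on $\mathcal Y\cup\mathcal N$. Let $b=b(G)$ be the correct answer. Consider the following algorithm.

1. Choose $t$ uniformly in $\{0,\ldots,s-1\}$, and let $S$ be the sequence of the first $t$ samples.
2. Choose a uniformly random sequence $X=(x_1,\ldots,x_\nu)$ of distinct vertices. For $e\in\binom{[\nu]}r$, write $x_e=\{x_i:i\in e\}$.
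3. For each $e$ independently, draw $Y'_e$ from the posterior distribution of the single value $G(x_e)$ given $S$.
4. Output the decision of $T$ on $(X,Y')$.

The true view of $T$ would be $(X,Y)$, where $Y_e=G(x_e)$. We compare the two views using entropy $H$ and mutual information $I$, both with natural logarithms.

**Claim 3.1.1** *For every function $A$ of $G$, the average of $I(G(u);A\mid S)$ over $u\in\binom{[N]}r$ is at most $H(A)/s$.*

**Proof:** Let $S_j$ denote the first $j$ samples. The location of the next sample is uniform and independent of $(G,S_j)$. Hence $\mathrm E_u[I(G(u);A\mid S_j)]=I(S_{j+1};A)-I(S_j;A)$. Averaging over $j<s$ gives $I(S_s;A)/s\le H(A)/s$. ■

**Claim 3.1.2** *The Kullback–Leibler divergence of $(b,S,X,Y)$ from $(b,S,X,Y')$ is at most $1/120$.*

**Proof:** Order the sets $e$ arbitrarily. Since $X$ is independent of $(G,S)$, the distribution used in Step 3 is that of $Y_e$ given $(S,X)$. So the divergence equals
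$$\sum_eH(Y_e\mid S,X)-H(Y\mid b,S,X)=\sum_eI\big(Y_e;\,b,Y_{<e}\mid S,X\big).\tag{1}$$

Fix $e$, and condition on the value $z$ of $(x_i)_{i\notin e}$. Let $A_z$ consist of $b$ and the values of $G$ on *all* the $r$-sets that meet $z$. Then
$$H(A_z)\le\ln2+\nu N^{r-1}\ln|\Sigma|\le2\nu N^{r-1}\ln|\Sigma| .$$
For every $e'\ne e$, the set $x_{e'}$ meets $z$. Hence, for every choice of the remaining $r$ vertices, $(b,Y_{<e})$ is a function of the same variable $A_z$. The conditioned $e$-th term of Eq. (1) is therefore at most the average of $I(G(u);A_z\mid S)$ over the $r$-sets $u$ that avoid $z$.

At least half of all $r$-sets avoid $z$, and mutual information is non-negative. By Claim 3.1.1, the term is at most $2H(A_z)/s$. There are at most $\nu^r$ terms, so their sum is at most $4\nu^{r+1}N^{r-1}\ln|\Sigma|/s\le1/120$. ■

By Pinsker's inequality, the two distributions are at variation distance at most $\sqrt{1/240}<1/15$. Since $T(X,Y)=b$ with probability at least $2/3$, our algorithm outputs $b$ with probability at least $0.6$.

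Thus, for every distribution on $\mathcal Y\cup\mathcal N$, some $s$-sample algorithm succeeds with probability at least $0.6$. There are finitely many inputs and finitely many deterministic $s$-sample algorithms. By the minimax theorem, a single randomized algorithm succeeds with probability at least $0.6$ on every input. A majority of constantly many runs completes the proof. ■

**Digest.** The emulated view need not resemble the true one. If $G$ is a uniformly random graph, the two are essentially independent. What is preserved is the joint distribution of the view and the correct answer. For graphs, the bound $\nu^3N$ is the product of $\nu^2$ pairs and the $\nu N$ bits in the rows of the other vertices.

### 3.2 On the dependence on $\nu$

Theorem 1.2 follows from the next theorem by taking $L=\lceil\nu^{5/2}\rceil$.

**Theorem 3.2** (Theorem 1.2, restated): *Let $L$ be sufficiently large, and let $N\ge10L^4$ be a multiple of $3L$. There is a set $\Pi$ of graphs on $[N]$ that has an $O(L^{2/5}/\epsilon)$-vertex $\epsilon$-tester for every $\epsilon$, whereas $\frac1{50}$-testing $\Pi$ requires more than $L(N-1)/4$ samples.*

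**Proof:** Split $[N]$ into three equal sets $A,B,C$. Fix a map $\ell:[N]\to\mathbb Z_L$ that takes each value equally often on each of them. A triple $(x,y,z)\in A\times B\times C$ is *special* if $\ell(x)+\ell(y)+\ell(z)=0$. Its *parity* is $G(x,y)\oplus G(y,z)\oplus G(x,z)$.

The special triples with given values of $(\ell(x),\ell(y),\ell(z))$ form a *cell*. A cell spans $N/L$ vertices, and every vertex lies in $L$ cells. Every pair that joins two of the sets $A,B,C$ lies in exactly one cell. Let $\Pi$ consist of the graphs in which the parity of a special triple depends only on its vertex in $A$.

A *bowtie* is a tuple $(x,y,z,y',z')$ such that $(x,y,z)$ and $(x,y',z')$ are special. It is *violated* if their parities differ. Let $\rho$ be the fraction of bowties that are violated in $G$.

**Claim 3.2.1** *The distance of $G$ from $\Pi$ is between $\rho/9$ and $4\rho$.*

**Proof:** A random bowtie contains two uniformly distributed pairs from each of $A\times B$, $B\times C$ and $A\times C$. So modifying $\delta n$ pairs affects at most a $2\delta n/(N/3)^2\le9\delta$ fraction of the bowties. This proves the lower bound.

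For the upper bound, let $\sigma(x)$ be the majority parity of the special triples at $x$. Obtain $g$ from $G$ by adding $\sigma(x)$, modulo 2, on each pair $(x,y)\in A\times B$. At most a $\rho$ fraction of the special triples are odd under $g$.

We now use a standard coboundary argument (cf. [21]). In each cell choose a random triple $(x_0,y_0,z_0)$, and set
$$a(x)=g(x,z_0),\qquad a(y)=g(y,z_0),\qquad a(z)=g(x_0,z)\oplus g(x_0,z_0).$$
For a random pair $(u,v)$ of the cell, $g(u,v)\oplus a(u)\oplus a(v)$ is the sum of the parities of one, two or four uniformly distributed triples of the cell. (These are the cases $A\times B$, $B\times C$ and $A\times C$, respectively.) So replacing $g(u,v)$ by $a(u)\oplus a(v)$ changes an expected fraction of at most $4\rho$ of the pairs, and it makes all special triples even. Adding $\sigma$ back gives a member of $\Pi$. ■

*The tester.* Let $m=\lfloor L^{2/5}/2\rfloor$. Draw five lists of $m$ independent vertices, from $A,B,C,B,C$ respectively. Reject if some choice of one vertex from each list is a violated bowtie. Members of $\Pi$ are never rejected.

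Each of the $m^5$ index tuples gives a violated bowtie with probability $\rho/L^2$. Condition on the vertices at one index tuple, and consider a different tuple. Suppose that the two differ only within one of the position sets $\{x\}$, $\{y,z\}$, $\{y',z'\}$. There are at most $3m^2$ such tuples, and each is a bowtie with probability at most $1/L$. Every other tuple is a bowtie with probability $1/L^2$.

Hence another tuple gives a bowtie with conditional probability at most $3m^2/L+m^5/L^2\le1/2$. The rejection probability is therefore at least $m^5\rho/2L^2=\Omega(\rho)$. By Claim 3.2.1, $O(1/\epsilon)$ repetitions suffice. With high probability, all the lists can be generated from $O(m/\epsilon)$ random vertices.

*The lower bound.* For each cell $c$ and each of its vertices $v$, choose an independent random bit $a_c(v)$. On a pair $(u,v)$ of the cell $c$, let $G(u,v)=a_c(u)\oplus a_c(v)$, and add a bit $\sigma_c(u)$ if $(u,v)\in A\times B$. All other pairs are non-edges. We consider two distributions.

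- In the first, $\sigma_c(x)=\sigma(x)$ is a single random bit for each $x\in A$. Then $G\in\Pi$.
- In the second, all the bits $\sigma_c(x)$ are independent. The fractions of violated bowties at the various $x\in A$ are independent, with mean $(1-1/L)/2$. So with probability at least $0.99$ we have $\rho\ge0.2$, and then $G$ is $\frac1{50}$-far from $\Pi$.

Fix the locations of $s\le L(N-1)/4$ samples, and let $F_c$ be the graph of sampled pairs in the cell $c$. Given the bits $\sigma_c(\cdot)$, the values on $F_c$ are uniform subject to the parities of the cycles of $F_c$, independently for different cells. These parities involve $\sigma_c(x)$ only if $x$ lies on a cycle of $F_c$. So the two distributions of the values are identical, unless some $x$ lies on cycles in two different cells.

Put $p=s/n\le L/2N$. Any $j$ given pairs are all sampled with probability at most $p^j$, and cycles in different cells share no pair. The exceptional event thus has probability at most
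$$NL^2\Big(\sum_{j\ge3}(N/L)^{j-1}p^j\Big)^2\le NL^2p^2\le\frac{L^4}{4N}\le\frac1{40}.$$
Hence $s$ samples do not suffice. ■

We leave open the optimal exponent of $\nu$, which lies in $[5/2,3]$. The set $\Pi$ above is not closed under isomorphism, so the exponent for graph properties could be smaller.

## 4 From samples to queries

### 4.1 Hiding a graph behind its regular partition

We use two known inequalities. In both, a finite set is divided into blocks, and $\pi$ permutes each block uniformly and independently. We write $x'\sim x$ if $x'$ and $x$ lie in the same block.

**(P1)** (Carlen, Lieb and Loss [7], applied to each block.) For non-negative functions $f_x$,
$$\mathrm E_\pi\Big[\prod_xf_x(\pi x)\Big]\le\prod_x\big(\mathrm E_{x'\sim x}[f_x(x')^2]\big)^{1/2}.$$

**(P2)** (Talagrand's inequality, as extended by McDiarmid; see [28, Cor. 1.2(b)].) Let $\Phi$ be a real function of $\pi$. Suppose that for every $\pi$ there are numbers $\alpha_y\ge0$, with $\sum_y\alpha_y^2\le\gamma$, such that $\Phi(\pi)-\Phi(\pi')\le\sum_{y:\pi y\ne\pi'y}\alpha_y$ for all $\pi'$. Then $\Pr[\Phi\ge\mathrm E\Phi+t]\le e^{-t^2/(8\gamma)}$ for all $t\ge0$.

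**Theorem 4.1** (hiding): *For every $d\ge1$ and $\eta\in(0,1/2)$ there is $\beta>0$ such that the following holds for every $K$ and all sufficiently large $N$. Let $W$ be a $\beta$-regular approximation of $G$ with at most $K$ parts, and let $Q=\eta+(1-2\eta)W$ entrywise. Then there is a random graph $G^*$ such that:*

1. *With probability at least $0.99$, the graph $G^*$ is $5\eta$-close to an isomorphic copy of $G$.*
2. *A $(d/N)$-sample of $G^*$ and a $(d/N)$-sample of $\mathbb G(Q)$ are at variation distance at most $0.01$.*

**Proof:** We cut the parts of $W$ into blocks of constant size, and adjust $G-W$ so that all row and column sums between any two blocks vanish. After each block is permuted at random, every set of pairs that meets some block exactly once contributes nothing to the second moment. The main remaining contribution comes from cycles, and regularity makes it small.

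Let $\lambda=2d/\eta$ and $\kappa=16\lambda^2e^{8\lambda}$. Choose $\theta>0$ so small that
$$\theta\le\frac1{128\kappa},\qquad\Big(\frac{10\theta}\eta\Big)^2\le\frac\eta5,\qquad\sum_{k\ge3}(2\lambda)^k\theta^{2k-4}\le10^{-5}.\tag{2}$$
Then choose an integer $m\ge6\cdot10^5\lambda^2$ and $\beta>0$ such that both $1/m$ and $\beta$ are sufficiently small compared with $\eta\theta^4$. None of these constants depends on $K$.

We divide each part of $W$ into *blocks* of size $m$, leaving fewer than $Km$ vertices outside all blocks. For a matrix $M$ and blocks $a,b$, let $M^{ab}$ be the corresponding $m\times m$ submatrix. Call a symmetric matrix $M$ *balanced* if:

- it vanishes except on pairs that join two distinct blocks; and
- every $M^{ab}$ has zero row sums, zero column sums, and $\|M^{ab}\|\le\theta m$.

**Claim 4.1.1** *For some choice of the blocks, there is a symmetric matrix $F$ with entries in $[0,1]$ such that $F-Q$ is balanced and the average of $|F-G|$ over all pairs is at most $4\eta$.*

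**Proof:** Let $D=G-W$, and let $\beta_{ij}|V_i||V_j|$ be the $(i,j)$-th summand in the definition of a regular approximation. Consider the product $D(x,y)D(x,y')D(x',y)D(x',y')$. For independent uniform $x,x'\in V_i$ and $y,y'\in V_j$, its expectation is at most $4\beta_{ij}$, as is seen by fixing $x'$ and $y'$.

Choose the blocks at random, and take distinct blocks $a\subseteq V_i$ and $b\subseteq V_j$. Choosing $x,x'\in a$ and $y,y'\in b$ changes the distribution of the four vertices by $O(1/m)$. For fixed $a$ and $b$, the average of the product is $m^{-4}$ times the sum of the fourth powers of the singular values of $D^{ab}$. Hence
$$\mathrm E\big[(\|D^{ab}\|/m)^4\big]\le4\beta_{ij}+O(1/m).$$
Call $(a,b)$ *bad* if $\|D^{ab}\|>\theta m$. By Markov's inequality, for some choice of the blocks, the bad pairs of blocks cover at most an $O((\beta+1/m)/\theta^4)\le\eta$ fraction of the vertex pairs. Set $D$ to zero on these pairs, inside the blocks, and at the leftover vertices.

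Now consider a pair $(a,b)$ that is not bad. The squares of the row averages of $D^{ab}$ sum to at most $\theta^2m$. By Eq. (2), at most an $\eta/5$ fraction of the rows have an average exceeding $\eta/10$ in absolute value. The same holds for columns. Set all these rows and columns to zero. Afterwards, every row and column average is at most $\eta/10+\eta/5<\eta/3$ in absolute value.

Next, multiply the submatrix on both sides by the orthogonal projection onto the vectors of sum zero. This makes the row and column sums vanish, and it changes each entry by at most $\eta$. Neither operation increases the operator norm. Call the resulting balanced matrix $D'$, and let $F=Q+(1-2\eta)D'$.

On an entry that was set to zero, $F$ is within $\eta$ of $Q$. On any other entry, it is within $\eta$ of $\eta+(1-2\eta)G$. So all entries of $F$ lie in $[0,1]$, and $|F-G|\le2\eta$ on entries of the second kind. The entries of the first kind form a fraction of at most $\eta+2\eta/5+O(Km/N)\le2\eta$. ■

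Let $\pi$ permute each block uniformly and independently, fixing the leftover vertices. Let $G^*$ contain each pair $e$ independently with probability $F(\pi e)$. Item 1 follows from Claim 4.1.1 and a Chernoff bound.

For Item 2, define
$$R=\sqrt{\eta/2}\cdot\frac{F-Q}{\sqrt{Q(1-Q)}}$$
entrywise. The matrix $Q$ is constant on each pair of blocks, and $Q(1-Q)\ge\eta/2$. So $R$ is balanced and has entries in $[-1,1]$.

Given $\pi$, the observations at different pairs are independent, and $Q(\pi e)=Q(e)$. Take two permutations $\pi,\pi'$ and a single pair $e$, and put $p=d/N$. Under $\mathbb G(Q)$, the expected product of the two likelihood ratios at $e$ is
$$1-p+p\left(\frac{F(\pi e)F(\pi'e)}{Q(e)}+\frac{(1-F(\pi e))(1-F(\pi'e))}{1-Q(e)}\right)=1+\frac\lambda NR(\pi e)R(\pi'e).$$
So the $\chi^2$-divergence between the two distributions in Item 2 equals $f(\lambda)-1$, where, for independent $\pi$ and $\pi'$,
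$$f(z)=\mathrm E_{\pi,\pi'}\Big[\prod_e\Big(1+\frac zNR(\pi e)R(\pi'e)\Big)\Big]=\sum_{j\ge0}c_jz^j .$$
Expanding the product gives
$$c_j=N^{-j}\sum_{|H|=j}\Big(\mathrm E_\pi\prod_{e\in H}R(\pi e)\Big)^2\ \ge0,\tag{3}$$
where $H$ ranges over sets of vertex pairs. The next claim bounds the low-order coefficients. The claim after it controls the tail of the series.

**Claim 4.1.2** *Let $w_2=6/m$, and let $w_k=2^k\theta^{2k-4}$ for $k\ge3$. For fixed $j$, the coefficient $c_j$ exceeds the coefficient of $z^j$ in $\exp(\sum_{k\ge2}w_kz^k)$ by at most $O_{j,m}(1/N)$.*

**Proof:** In Eq. (3) we need only consider sets $H$ whose pairs all join distinct blocks. Contract each block to a point, obtaining a multigraph $\overline H$ with $j$ edges. If $\overline H$ has a vertex of degree one, then the expectation is zero, because the row and column sums vanish.

The sets $H$ that meet fewer than $j$ blocks contribute $O_{j,m}(1/N)$ in total. In all remaining cases, $\overline H$ is a disjoint union of cycles of length at least two, and the expectation factors over these cycles. So it suffices to show that the sets for which $\overline H$ is a single $k$-cycle contribute at most $w_k$ to $c_k$.

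Fix a cycle of blocks $a_1,\ldots,a_k$. There are at most $(N/m)^k$ choices. In each block, the two incident pairs use either the same vertex ($m$ choices) or different vertices ($m(m-1)$ choices). Written as a matrix, the joint distribution of their images under $\pi$ is
$$\frac{\mathrm{Id}}m\qquad\text{or}\qquad\frac{\mathbf 1\mathbf 1^\top-\mathrm{Id}}{m(m-1)},$$
respectively. The term $\mathbf 1\mathbf 1^\top$ is annihilated by $R^{ab}$. Hence the expectation in Eq. (3) equals $\tau=\mathrm{tr}(R^{a_1a_2}\cdots R^{a_ka_1})$, multiplied by $1/m$ or $-1/(m(m-1))$ for each block. Summing the squares over all choices gives
$$\tau^2\Big(\frac1m+\frac1{m(m-1)}\Big)^k=\frac{\tau^2}{(m-1)^k}.$$

Bounding two of the factors in Frobenius norm and the rest in operator norm, we get $|\tau|\le\theta^{k-2}m^k$. For $k\ge3$, the total contribution is therefore at most $\theta^{2k-4}(m/(m-1))^k\le w_k$.

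For $k=2$, the two pairs are distinct, so they cannot share a vertex in both blocks. Removing this option leaves at most $(m/(m-1))^2-1\le6/m$. ■

**Claim 4.1.3** *For $N\ge2\lambda$, it holds that $f(2\lambda)\le2e^{2\kappa m}$.*

**Proof:** Since $\pi(\pi')^{-1}$ is uniform, we may take $\pi'$ to be the identity. All factors in the definition of $f(2\lambda)$ are non-negative, so
$$f(2\lambda)\le\mathrm E_\pi\exp\Big(\frac{2\lambda}N\sum_eR(e)R(\pi e)\Big).$$
Assign each block at random to one of two sides. Every pair with $R(e)\ne0$ is cut with probability $1/2$. By Jensen's inequality, there are sides with vertex sets $I$ and $J$ such that
$$f(2\lambda)\le\mathrm E_\pi\exp\Big(4\lambda\sum_{x\in I}M(x,\pi x)\Big),\quad\text{where}\quad M(x,x')=\frac1N\sum_{y\in J}R(x,y)R(x',\pi y).$$

The matrix $M$ depends only on the restriction of $\pi$ to $J$. It satisfies $|M(x,x')|\le1$ and $\sum_{x'\sim x}M(x,x')=0$. Apply (P1) on $I$, together with the inequality $e^u\le1+u+u^2e^{|u|}/2$. This gives
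$$f(2\lambda)\le\mathrm E\big[e^{\kappa\Phi^2}\big],\qquad\text{where}\quad\Phi=\Big(\frac1m\sum_{x\in I}\sum_{x'\sim x}M(x,x')^2\Big)^{1/2}.\tag{4}$$

For $y\sim y'$ in $J$, let $v_{y,y'}$ be the vector with coordinates $R(x,y)R(x',y')/(N\sqrt m)$, indexed by $x\sim x'$ in $I$. Then $\Phi=\|\sum_{y\in J}v_{y,\pi y}\|$. Each $v_{y,\pi y}$ has mean zero and norm at most $N^{-1/2}$, and different blocks are independent. Hence $\mathrm E[\Phi^2]\le(N/m)\cdot m^2/N=m$.

We next verify the hypothesis of (P2). Let $\sigma:J\to J$ be any map that preserves the blocks, not necessarily injective. For a block $a\subseteq I$, write $R_{a,y}=(R(x,y))_{x\in a}$. The Gram matrix $\Gamma$ of the vectors $v_{y,\sigma y}$ satisfies
$$|\Gamma(y,w)|=\frac1{N^2m}\Big|\sum_a\langle R_{a,y},R_{a,w}\rangle\langle R_{a,\sigma y},R_{a,\sigma w}\rangle\Big|\le\frac1{N^2}\sum_a|\langle R_{a,y},R_{a,w}\rangle| .$$
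For every block $b\subseteq J$, the Cauchy–Schwarz inequality gives
$$\sum_{w\in b}|\langle R_{a,y},R_{a,w}\rangle|\le\sqrt m\,\|R^{ab}\|\,\|R_{a,y}\|\le\theta m^2 .$$
Summing over $a$ and $b$ shows that every row of $\Gamma$ has absolute sum at most $\theta$. So $\|\Gamma\|\le\theta$, which means that $\sum_y\langle u,v_{y,\sigma y}\rangle^2\le\theta$ for every unit vector $u$.

Given $\pi$, choose a unit vector $u$ with $\Phi(\pi)=\sum_y\langle u,v_{y,\pi y}\rangle$, and set $\alpha_y=2\max_{y'\sim y}|\langle u,v_{y,y'}\rangle|$. Letting $\sigma$ pick the maximizers shows that $\sum_y\alpha_y^2\le4\theta$. Since $\Phi(\pi')\ge\sum_y\langle u,v_{y,\pi'y}\rangle$ for every $\pi'$, the hypothesis of (P2) holds with $\gamma=4\theta$.

Therefore $Z=\max(\Phi-\sqrt m,0)$ satisfies $\Pr[Z>t]\le e^{-t^2/(32\theta)}\le e^{-4\kappa t^2}$. It follows that $\mathrm E[e^{2\kappa Z^2}]\le2$. Substituting $\Phi^2\le2m+2Z^2$ in Eq. (4) proves the claim. ■

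Since all $c_j$ are non-negative, $\sum_{j>j_0}c_j\lambda^j\le2^{-j_0}f(2\lambda)$ for every $j_0$. The last two claims, Eq. (2) and the choice of $m$ give
$$f(\lambda)\le\exp(2\cdot10^{-5})+O_{j_0,m,\lambda}(1/N)+2^{1-j_0}e^{2\kappa m}.$$
Taking first $j_0$ and then $N$ large, we get $f(\lambda)-1\le10^{-4}$. The variation distance is at most the square root of the $\chi^2$-divergence, so Item 2 follows. ■

### 4.2 The characterization

**Proof of Theorem 1.3:** Suppose that $\Pi$ is testable. By [12], it has an $(\epsilon_1,\epsilon_2)$-tolerant tester of constant query complexity for all $0\le\epsilon_1<\epsilon_2$. The two sets that this tester distinguishes are closed under isomorphism, so Theorem 3.1 gives Item 2. Clearly, Item 2 implies Item 3.

Now assume Item 3 and fix $\epsilon\in(0,1/2)$. We construct a $2\epsilon$-tester of constant query complexity. Let $T$ be an $(\epsilon_1,\epsilon)$-tolerant tester that uses $CN$ samples, where $\epsilon_1>0$ and $C\ge1$. Put $d=5C$ and $\eta=\epsilon_1/5$. For large $N$, we can run $T$ on a $(d/N)$-sample, failing with probability $o(1)$.

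Let $\beta$ be given by Theorem 4.1, let $K$ be given by Fact 2.2 for $\beta/2$, and set $\zeta=\beta/(2K^2)$. We claim that, for all large $N$,
$$\|G-G'\|_\square>\zeta\quad\text{whenever }G\in\Pi\text{ and }G'\text{ is }2\epsilon\text{-far from }\Pi.\tag{5}$$

Suppose that this fails for $G$ and $G'$. Let $W$ be a $(\beta/2)$-regular approximation of $G$ with at most $K$ parts. Replacing $G$ by $G'$ changes each of the at most $K^2$ summands in the definition by at most $\zeta N^2$. So the same $W$ is a $\beta$-regular approximation of both graphs.

Theorem 4.1 yields random graphs $G^*$ and $G'^*$ whose $(d/N)$-samples are at variation distance at most $0.02$. With probability at least $0.99$, the graph $G^*$ is $\epsilon_1$-close to $\Pi$. With the same probability, $G'^*$ is $\epsilon$-far from $\Pi$. Hence the acceptance probabilities of $T$ on the two samples differ by at least $1/3-0.02-o(1)$. This contradiction proves Eq. (5).

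Since $\Pi$ is closed under isomorphism, Fact 2.3(2) shows that the graphs in Eq. (5) are at cut distance at least $\zeta'=(\zeta/32)^{67}$. The tester reads the subgraph induced by $\nu$ random vertices. It accepts if and only if this subgraph is at cut distance less than $\zeta'/2$ from some $N$-vertex member of $\Pi$. By Fact 2.3(3), this is correct for a constant $\nu$ that depends only on $\zeta'$. For the finitely many remaining values of $N$, the tester reads the whole graph. ■

Because the proof uses the regularity lemma, the resulting query complexity is very large as a function of $C$ and $\epsilon_1$.

**Proposition 4.2** (the linear threshold is sharp): *For every function $g\ge1$ that tends to infinity, some graph property that is not testable has an $(\epsilon_1,\epsilon_2)$-tolerant tester that uses $O(g(N)N/(\epsilon_2-\epsilon_1)^2)$ samples, for all $\epsilon_1<\epsilon_2$.*

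**Proof:** Let $K=\lfloor\min(g(N),\sqrt N)\rfloor$. Let the $N$-vertex members of $\Pi$ be the blow-ups of graphs on at most $K$ vertices. There are at most $K^N2^{K^2}=2^{O(KN)}$ of them. By a Chernoff bound and a union bound, the stated number of samples approximates the distances to all of them.

By the same count, a uniformly random graph is $1/4$-far from $\Pi$ with high probability. Compare it with a balanced blow-up of a uniformly random $K$-vertex graph. A $\nu$-vertex algorithm sees the same distribution in both cases, unless two of its vertices fall in the same class. This has probability $O(\nu^2/K)$, which tends to zero for constant $\nu$. ■

## 5 Hereditary properties

Fix a hereditary property $\Pi$ that contains arbitrarily large graphs, and let $\Delta$ be as in Fact 2.4. Let $\mathcal P$ be the set of graphons in which every graph outside $\Pi$ has induced density zero. This set is closed, and it contains every limit of members of $\Pi$ of growing order. For $U\in\mathcal P$, the graph $\mathbb G(N,U)$ lies in $\Pi$ with probability one.

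For $k\in\{0,1,\ldots,\infty\}$, write $U\equiv_kU'$ if $t(T,U)=t(T,U')$ for all trees $T$ with at most $k$ edges. Define
$$\epsilon_k=\max\{\Delta(U'):U'\equiv_kU\text{ for some }U\in\mathcal P\}.$$
By compactness, the maximum is attained, and the sequence $\epsilon_0\ge\epsilon_1\ge\cdots$ converges to $\epsilon_\infty$. So the next theorem covers every $\epsilon>0$ other than the numbers $\epsilon_k$, and it implies Theorem 1.4.

**Theorem 5.1** (tree densities determine the sample complexity): *For fixed $\epsilon>0$ and large $N$, the sample complexity of $\epsilon$-testing $\Pi$ is*

1. *zero, if $\epsilon>\epsilon_0$;*
2. *$\Theta(N^{1-1/k})$, if $\epsilon_k<\epsilon<\epsilon_{k-1}$ for a finite $k\ge1$;*
3. *$\Theta(N)$, if $\epsilon<\epsilon_\infty$.*

**Proof:** We start with the upper bounds. Hereditary properties are testable [2], so $O(N)$ samples always suffice by Theorem 1.1.

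Suppose that $\epsilon>\epsilon_k$ for a finite $k$. Then there is $\gamma>0$ such that, for large $N$, any member of $\Pi$ and any $\epsilon$-far graph differ by at least $\gamma$ in the density of some tree with at most $k$ edges. Otherwise, passing to limits would give $U\in\mathcal P$ and $U'\equiv_kU$ with $\Delta(U')\ge\epsilon$. For $k=0$, this says that there are no large $\epsilon$-far graphs, which proves Item 1.

For $k\ge1$, it suffices to estimate these densities up to $\gamma/3$. Take a $p$-sample with $p=CN^{-1-1/k}$. For a tree $T$ with $j\le k$ edges, count the injective homomorphisms of $T$ into the graph of sampled edges, and divide by $N^{j+1}p^j$. The expectation of the result is $t(T,G)+O_k(1/N)$. Two copies of $T$ that share $i\ge1$ edges share at least $i+1$ vertices. So the variance is
$$O_k\Big(\sum_{i=1}^jN^{-i-1}p^{-i}\Big)=O_k\Big(\sum_{i=1}^jC^{-i}N^{i/k-1}\Big)=O_k(1/C).$$
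For a large constant $C$, all the estimates are accurate with probability at least $0.9$. This uses $O(N^{1-1/k})$ samples.

We turn to the lower bounds, treating Item 3 as the case $k=\infty$. Choose $U\in\mathcal P$ and $U'\equiv_{k-1}U$ with $\Delta(U')>\epsilon$. Then $\mathbb G(N,U)\in\Pi$, whereas $\mathbb G(N,U')$ is $\epsilon$-far from $\Pi$ with probability $1-o(1)$.

Take $s\le cN^{1-1/k}$ samples, for a small constant $c$. The sampled pairs contain a cycle with probability at most $\sum_{j\ge3}(Ns/n)^j=O(c^3)$. For finite $k$, they contain a tree with $k$ edges with probability $O_k(N^{k+1}(s/n)^k)=O_k(c^k)$.

If neither event occurs, the sampled pairs form a forest whose components have fewer than $k$ edges. For every subforest, the probability that all its pairs are edges is a product of tree densities, so it is the same under $U$ and $U'$. By inclusion–exclusion, the observed values have the same distribution in both cases. ■

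**Two examples.** Suppose that $\Pi$ contains all complete bipartite graphs, but not all graphs. The balanced complete bipartite graphon and the constant graphon $1/2$ both give density $2^{-j}$ to every tree with $j$ edges. The latter has a positive induced density of every graph, so its value of $\Delta$ is positive. Hence $\epsilon_\infty>0$, and the sample complexity is $\Theta(N)$ for all small $\epsilon$. This covers the examples in Section 1.3.

Next, let $\Pi$ consist of the graphs formed by a clique and isolated vertices. A graphon in $\mathcal P$ is a clique on a set of some measure $a$. Its degree function $d$ satisfies $\int d=a^2$ and $\int d(d-a)^2=0$. These equations involve only stars with at most three edges, and they force a graphon to be such a clique. So $\epsilon_3=0$.

For $a=1/2$, the clique has $\int d=1/4$ and $\int d^2=1/8$. The constant graphon of density $1/4$ has $\int d^2=1/16$. The complement of a clique of measure $\sqrt3/2$ also has density $1/4$, and it has $\int d^2>1/8$. So some strict convex combination of the two agrees with the clique on all trees with at most two edges. Its values lie in $(0,1)$, and therefore $\epsilon_2>0$. The sample complexity is thus $\Theta(N^{2/3})$ for all small $\epsilon$, as it is in the distribution-free model [9].

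## 6 Testers that run in nearly linear time

In this section arithmetic operations have unit cost. We compute a weak regular partition, in the sense of Frieze and Kannan [13], from a sparse sample. We use two known results.

**(S1)** ([20, Thm. 2.1 and Rem. 2.2], following [10].) Let $A$ be the adjacency matrix of the edges revealed by a $(d/N)$-sample of $G$. Obtain $A'$ by deleting the edges at all vertices of degree greater than $2d$. If $d$ exceeds a universal constant, then $\|A'-(d/N)G\|=O(\sqrt d)$ with probability at least $0.98$.

**(S2)** (Subspace iteration [26].) Given an $N\times N$ matrix $M$ with $h$ non-zero entries, one can compute in time $\mathrm{poly}(r)\cdot(h+N)\log N$ an $N\times r$ matrix $Z$ with orthonormal columns such that $\|M-ZZ^\top M\|\le2\sigma_{r+1}(M)$ with probability at least $0.99$. Here $\sigma_i$ is the $i$-th largest singular value.

**Proposition 6.1** (learning a step matrix): *For every $\delta>0$, with probability at least $0.9$, one can compute a step matrix $W$ with $\exp(\mathrm{poly}(1/\delta))$ parts such that $\|G-W\|\le\delta N$. This takes $O(N/\delta^2)+\exp(\mathrm{poly}(1/\delta))$ samples and time $\mathrm{poly}(1/\delta)\cdot N\log N+\exp(\mathrm{poly}(1/\delta))$.*

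**Proof:** It suffices to obtain error $O(\delta N)$ for small $\delta$. Let $d=r=\lceil\delta^{-2}\rceil$. If $N<2d$, we reconstruct the whole graph.

Otherwise, let $M=(N/d)A'$. By (S1), $\|M-G\|=O(\delta N)$. The Frobenius norm of $G$ is at most $N$, so $\sigma_{r+1}(G)\le\delta N$ and hence $\sigma_{r+1}(M)=O(\delta N)$. Applying (S2) to $M$ gives $Z$ with
$$\|G-ZZ^\top G\|=O(\delta N).$$

At most $\delta^2N$ rows of $Z$ have norm greater than $\delta^{-1}\sqrt{r/N}$. Let $D$ be the diagonal projection that sets these rows to zero. Obtain $Z'$ by rounding the entries of $DZ$ to multiples of $\delta/\sqrt{rN}$. Then $\|DZ-Z'\|\le\delta$, and so
$$\|G-Z'Z^\top G\|\le\|G-DG\|+\|D(G-ZZ^\top G)\|+\delta\|G\|=O(\delta N).$$

The matrix $Z'$ has $K\le O(r/\delta^2)^r$ distinct rows. Partition the vertices according to their rows, and let $P$ be the orthogonal projection that averages over each part. Since $PZ'=Z'$, we have
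$$\|G-PG\|=\|(\mathrm{Id}-P)(G-Z'Z^\top G)\|=O(\delta N).$$
By the symmetry of $G$, it follows that $\|G-PGP\|=O(\delta N)$.

The entries of $PGP$ are the edge densities between the parts. With $\mathrm{poly}(K/\delta)$ fresh samples, estimate up to $\delta$ the density of every $V_i\times V_j$ of size at least $(\delta N/K)^2$. Set the other densities to zero. With probability at least $0.99$, the resulting step matrix is within $O(\delta N)$ of $PGP$ in Frobenius norm, and hence in operator norm. ■

**Proof of Theorem 1.5:** For Item 1, let $\nu=2q$, and compute $W$ with $\delta=2^{-\nu^2}/(200\nu^2)$. Run the given tester on a random relabeling of $\mathbb G(W)$, generating the relabeling and the edges only as they are queried.

The acceptance probability on a randomly relabeled input depends only on the distribution of the adjacency pattern of $\nu$ random vertices. By the counting lemma [22], for independently chosen vertices, the probabilities of each pattern under $G$ and under $W$ differ by at most $\nu^2\|G-W\|_\square\le\nu^2\delta$. There are at most $2^{\nu^2}$ patterns. So the acceptance probability changes by at most $1/200+O(\nu^2/N)$.

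If $N$ is large in terms of $q$, we succeed with probability at least $0.9\cdot(2/3-0.01)>0.59$, and we amplify by repetition. Otherwise we reconstruct the whole graph.

For Item 2, the distance of $G$ from $k$-Colorability is
$$\min_{(U_1,\ldots,U_k)}\frac1{2n}\sum_iG(U_i,U_i),$$
where the minimum is over the partitions of $[N]$. Compute $W$ with $\delta=\epsilon/20$. Replacing $G$ by $W$ changes each sum by at most $\|G-W\|\sum_i|U_i|\le\delta N^2$, so it changes the minimum by at most $2\delta$.

Replacing $W$ by $G'=\mathbb G(W)$ changes the minimum by $O(\sqrt{(\log k)/N})$ with probability at least $0.99$, by a union bound over partitions. We may assume that this is at most $\epsilon/10$, since otherwise $N\le\mathrm{poly}(k/\epsilon)$ and we can use brute force.

Finally, the edge density and the maximum $k$-cut density of $G'$ can be approximated up to $O(\epsilon)$, with high probability, in time $\exp(\mathrm{poly}(k/\epsilon))$ by querying $G'$ [14, Sec. 8]. We answer these queries from $W$. This approximates the distance of $G'$ from $k$-Colorability up to $\epsilon/10$, and hence that of $G$ up to $3\epsilon/10$. We accept if and only if the estimate is at most $\epsilon/2$. ■
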